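\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assL}{Assumption L}
\newtheorem*{assO}{Assumption O}
\renewcommand{\theta}{\vartheta}
\renewcommand{\P}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\J}{\mathcal J}
\newcommand{\PP}{\mathcal P}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
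\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\allowdisplaybreaks

\title{Minimax velocity estimation in convection-dominated\\ stochastic convection-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pointwise estimation of the velocity field of a linear parabolic SPDE from $N$ sensors when the diffusivity $a$ is small compared with the sensor spacing. Transport is then no longer a lower-order effect, and the travel times between sensors become informative. For $\beta$-H\"older fields, $\beta>1$, we determine the best rate over all estimators and all sensor networks. Above an explicit threshold for $N$, it equals $(a/(N\,\Pe^{d/(d+1)}))^{\beta/(2\beta+d)}$, where $\Pe=N^{-1/d}/a$ is the mesh P\'eclet number. A cross-spectral estimator attains it from randomly placed local measurements. Below the threshold a second exponent appears, which is attained by sensor pairs placed along forecast streamlines. The lower bound rests on an information inequality for arbitrary linear sensors.
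\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 60H15; secondary 62G05, 62M15, 62K05\\
\textit{key words:} Stochastic convection-diffusion equation, P\'eclet number, local measurements, cross-spectrum, sensor design, minimax lower bound.}

\section{Introduction}

Stochastic convection-diffusion equations model quantities that are carried by a flow while being smoothed and randomly replenished, such as precipitation or pollutant concentrations \cite{SKS}. The flow often has to be inferred from a network of fixed sensors. In many such systems, a pattern travels past several sensors before diffusion erases it. We ask how accurately the velocity can be recovered in this situation.

On a bounded domain $\Lambda\subset\R^d$ with $C^2$-boundary, and for a fixed time horizon $T$, consider
\begin{equation}\label{eq:spde}
\dd X(t)=A_\eta X(t)\dd t+\dd W(t),\qquad X(0)=X_0,\qquad X(t)|_{\partial\Lambda}=0,
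\end{equation}
where $W$ is a cylindrical Brownian motion on $L^2(\Lambda)$ and
\begin{equation}\label{eq:op}
A_\eta=\kappa a\Delta+\theta\cdot\nabla+c,\qquad \eta=(\kappa,\theta,c).
\end{equation}
The number $a\in(0,1]$ is the known order of magnitude of the diffusivity. The constant $\kappa\asymp1$, the velocity field $\theta$ and the reaction function $c$ are unknown.

Inference for the coefficients of such equations has been developed for spectral observations \cite{HR}, for space-time grids \cite{HT}, and for local measurements \cite{AR,ATW}. The latter are the processes
\begin{equation}\label{eq:meas}
X_{\delta,k}=(\ip{X(t)}{K_{\delta,x_k}})_{0\le t\le T},\qquad K_{\delta,y}=\delta^{-d/2}K((\cdot-y)/\delta),\qquad k=1,\dots,N,
\end{equation}
with point spread function $K$, resolution $\delta$ and locations $x_k$. Our starting point is the work of Strauch and Tiepner \cite{ST}. For fixed diffusivity and $\beta\in(1,2]$, they use \eqref{eq:meas} together with gradient and Laplacian measurements to estimate a $\beta$-H\"older velocity at the rate $N^{-\beta/(2\beta+d)}$. They show that this rate is optimal for kernels $K=\Delta^2\tilde K$. Their estimator adds up likelihood contributions of single locations, and their analysis treats $\theta\cdot\nabla$ as a perturbation of the Laplacian. Since their limiting Fisher information is proportional to $1/a$, a formal extrapolation to small diffusivity suggests the rate $(a/N)^{\beta/(2\beta+d)}$.

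Small diffusivity has been exploited for reaction terms by Gaudlitz and Rei\ss{} \cite{GR}. For noisy observations of the entire field, Pasemann and Rei\ss{} \cite{PR} find how the optimal rate for a \emph{constant} transport coefficient depends on the diffusivity, and they give nonparametric lower bounds. Sharrock and Kantas \cite{SK} propose online algorithms for joint parameter estimation and sensor placement. Measuring a velocity through the delay between two records is a classical idea \cite{BPS,HH,KC,Bri}. We are not aware of minimax rates for a function-valued velocity observed by a sensor network when the \emph{mesh P\'eclet number}
\[
\Pe=N^{-1/d}/a
\]
diverges.

We show that in this regime the optimal rate is faster than the extrapolated one. It equals $h^\beta$, where
\begin{equation}\label{eq:rate}
h=\max\bigg\{\Big(\frac{a}{N\,\Pe^{d/(d+1)}}\Big)^{\frac1{2\beta+d}},\ \Big(\frac{a^{3/2}}{N}\Big)^{\frac1{2\beta+d+1/2}}\bigg\}.
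\end{equation}
The first entry is the larger one if and only if
\begin{equation}\label{eq:p0}
N\ge a^{-p_*},\qquad p_*=\frac{2\beta(d-1)+d^2+d+1}{4\beta+d}<d .
\end{equation}
In this range, transport multiplies the effective number of sensors by $\Pe^{d/(d+1)}$. The following statements hold for all $d\ge1$ and $\beta>1$, without logarithmic losses, for velocities bounded away from zero and as long as $Nh^d\to\infty$.
\begin{itemize}
\item Under \eqref{eq:p0}, the rate $h^\beta$ is attained from \eqref{eq:meas} at independent uniform locations. No knowledge of the direction of the flow, derivative measurements or vanishing moments of $K$ are needed. In $d\le2$, the sensors may be arbitrarily small (Theorem \ref{thm:upper}).
\item For smaller $N$, the rate is attained in a neighbourhood of any forecast $\theta^0$ by placing the sensors in pairs along its streamlines (Theorem \ref{thm:upper}).
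\item No network of $N$ linear sensors, local or not, does better, even on such a neighbourhood. The only restriction is that the resolution is not exponentially fine (Theorem \ref{thm:lower}).
\end{itemize}
Both bounds are proved in the temporal frequency domain. The upper bound uses that, at a suitable frequency, each sensor sees only a thin tube around one streamline. The lower bound uses that $N$ sensors capture at most $N$ degrees of freedom of the noise per frequency, a fact that we establish on a finite time interval (Lemma \ref{lem:count}).

Section \ref{sec:approach} introduces the relevant scales and the estimator. The upper bound is stated in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:proofs} contains the proofs.

\paragraph{Notation}
Limits refer to $a\to0$, with $N$ and $\delta$ depending on $a$. Constants hidden in $\lesssim$ do not depend on $a$, $N$, $\delta$, the locations, the frequency or the unknown parameter. Function spaces are complexified. We write $\nm\cdot$ and $\ip\cdot\cdot$ for the $L^2$-norm and inner product; the latter is antilinear in its second argument. For operators and matrices, $\nm\cdot_{\op}$ is the operator norm and $\nm\cdot_i$ the Schatten norm, so that $\nm\cdot_2$ is the Hilbert--Schmidt norm. Open balls are denoted by $B(x,r)$, and $\hat f(\xi)=\int f(y)\e^{-\ii\xi\cdot y}\dd y$. With $r=\lceil\beta\rceil-1$, the class $\mathcal H(\beta,M)$ consists of the functions on $\Lambda$ whose derivatives up to order $r$ are bounded by $M$, those of order $r$ being $(\beta-r)$-H\"older with constant $M$.

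\section{Pointwise estimation approach}\label{sec:approach}

Fix $\beta>1$, $M>1$ and a compact set $\J\subset\Lambda$ with nonempty interior. The parameter class is
\[
\Theta=\Theta(M)=\big\{(\kappa,\theta,c):\ \kappa\in[1/M,M],\ \theta_i\in\mathcal H(\beta,M),\ c\in\mathcal H(\beta-1,M),\ |\theta|\ge1/M\text{ on }\J\big\}.
\]
The adjoint $A_\eta^*f=\kappa a\Delta f-\nabla\cdot(\theta f)+cf$, with domain $H^2(\Lambda)\cap H_0^1(\Lambda)$, generates a semigroup $S_\eta^*$ with $\nm{S^*_\eta(t)}_{\op}\le \e^{Ct}$, uniformly in $a$. As in \cite{AR}, the solution of \eqref{eq:spde} is the process $\ip{X(t)}f=\ip{X_0}{S_\eta^*(t)f}+\int_0^t\ip{\dd W(s)}{S_\eta^*(t-s)f}$, $f\in L^2(\Lambda)$. For $f$ in the domain of $A_\eta^*$,
\begin{equation}\label{eq:weak}
\dd\ip{X(t)}f=\ip{X(t)}{A_\eta^*f}\dd t+\dd\ip{W(t)}f .
\end{equation}

A pattern of diameter $\ell$ survives for a time of order $\tau=\ell^2/a$. During this time it sweeps a tube of length of order $\tau$ and width $\ell$, which we call a \emph{wake}. Two sensors in a common wake record similar signals, with a delay. Small $\ell$ gives precise delays, but the wakes of $N$ sensors fill the domain only if $N\tau\ell^{d-1}\gtrsim1$. Moreover, a wake should not be longer than the bandwidth $h$. With $h$ from \eqref{eq:rate}, we therefore set
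\begin{equation}\label{eq:scales}
\ell=\min\big\{(a/N)^{1/(d+1)},(ah)^{1/2}\big\},\qquad \tau=\ell^2/a .
\end{equation}
Formula \eqref{eq:rate} is the solution of the bias-variance balance
\begin{equation}\label{eq:balance}
h^{2\beta+d}N\ell=a^2 ,
\end{equation}
and the minimum in \eqref{eq:scales} is attained by its first entry exactly under \eqref{eq:p0}.

\paragraph{The cross-spectral estimator}
Fix $x\in\J$. We discard each sensor whose ball $B(x_k,\delta)$ leaves $\Lambda$ or meets another such ball. Let $\mathcal K$ index the remaining sensors in the window $B_x=B(x,(1+3M\sqrt d)h)$. Choose a real taper $g\in C_c^\infty((0,T))$ with $\int g^2=1$, and define $Z(\omega)\in\mathbb C^{\mathcal K}$ by
\[
Z_k(\omega)=\frac{(\ell/\delta)^{d/2}}{(\tau\ell)^{1/2}}\int_0^Tg(t)\e^{-\ii\omega t}X_{\delta,k}(t)\dd t,\qquad \omega\in\Omega=\tfrac{2\pi}T\mathbb Z\cap[1/\ell,2/\ell].
\]
Let $\PP_x$ be the compact set of triples $\eta=(\kappa,p,q)$ with the following properties: $\kappa\in[1/M,M]$; $p$ is an $\R^d$-valued polynomial of degree at most $r=\lceil\beta\rceil-1$ with $|p(x)|\ge1/M$; $q$ is a real polynomial of degree at most $r-1$; and all derivatives of the $p_i$ and of $q$ at $x$, including order zero, are bounded by $M$. Let $\Sigma_\eta(\omega)$ be the expectation of $Z(\omega)Z(\omega)^*$, given the locations, under \eqref{eq:spde} with parameter $\eta$ and $X_0=0$. We take a measurable minimiser
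\begin{equation}\label{eq:est}
\hat\eta=(\hat\kappa,\hat p,\hat q)\in\operatorname*{arg\,min}_{\eta\in\PP_x}\sum_{\omega\in\Omega}\nm{Z(\omega)Z(\omega)^*-\Sigma_\eta(\omega)}_2^2,\qquad\hat\theta(x)=\hat p(x).
\end{equation}

\begin{remark}[construction]
Comparing the periodogram with its exact expectation avoids leakage bias, as in the debiased Whittle likelihood \cite{Syk}. The contrast is not convex. Its global minimisation decides which sensors share a wake, so no pilot estimator is required.
\end{remark}

\section{Convergence in probability: Upper bound results}\label{sec:upper}

\begin{assL}\
\begin{enumerate}[label=(\roman*)]
\item $\Pe\to\infty$ and $Na^{3d/(4\beta+1)}\to\infty$.
\item $K\in C_c^1(B(0,1))$ is real and nonzero, and $\delta\le\ell$. Moreover, either $\delta\gtrsim\ell$, or $d\le2$ and $\int K\ne0$.
\item The locations are independent of $(X_0,W)$ and follow one of two designs.
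\begin{itemize}
\item[(D1)] Condition \eqref{eq:p0} holds, and $x_1,\dots,x_N$ are independent and uniform on $\Lambda$. We put $\Theta_a=\Theta$.
\item[(D2)] A fixed bounded Lipschitz field $\theta^0$ on $\R^d$, with flow $(\Gamma_t)$, is given. For $i\le N/2$, with $N$ even, $x_{2i}=\Gamma_{\tau s_i}(x_{2i-1})+\ell Y_i$. Here all $x_{2i-1}$, $s_i$, $Y_i$ are independent and uniform on $\Lambda$, $[1,2]$ and $B(0,3)$, respectively. We put $\Theta_a=\{\eta\in\Theta:\sup_\Lambda|\theta-\theta^0|\le\sqrt a\}$.
\end{itemize}
\item $X_0$ is independent of $W$, and $\E|\ip{X_0}f|^2\le M\nm f^2$ for all $f\in L^2(\Lambda)$.
\end{enumerate}
\end{assL}

The second condition in (i) is equivalent to $Nh^d\to\infty$, so it asks that the window contain a growing number of sensors. Condition (ii) admits nonnegative point spread functions. In (D2) the forecast only serves to place the sensors, as in the theory of locally optimal designs \cite{Che}. Its accuracy $\sqrt a$ is of larger order than $h^\beta$.

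\begin{theorem}\label{thm:upper}
Under Assumption L, the estimator \eqref{eq:est} satisfies, with $h$ from \eqref{eq:rate},
\[
\lim_{C\to\infty}\ \limsup_{a\to0}\ \sup_{x\in\J}\ \sup_{\eta\in\Theta_a}\P_\eta\big(|\hat\theta(x)-\theta(x)|>Ch^\beta\big)=0 .
\]
\end{theorem}

\begin{remark}[convergence rate]
Under (D1) the rate is $(a\ell^d)^{\beta/(2\beta+d)}$. Thus $N$ scattered sensors perform as the extrapolated rate would predict for a complete array of $\ell^{-d}=(N/a)^{d/(d+1)}$ pixels, although they cover a vanishing fraction of the domain. On the line and in the plane, the rates are
\[
\big(a^{3/2}N^{-1/2}\big)^{\beta/(2\beta+1)}\qquad\text{and}\qquad\big(a^{5/3}N^{-2/3}\big)^{\beta/(2\beta+2)} .
\]
If $\int K\neq0$, these hold for every resolution $\delta\le\ell$. At the boundary $\Pe\asymp1$ of our regime, \eqref{eq:rate} joins the extrapolated rate $(a/N)^{\beta/(2\beta+d)}$.
\end{remark}

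\begin{remark}[scope]
In $d=1$, Assumption L(i) implies \eqref{eq:p0}, so no forecast is ever needed. For $d\ge2$ and $N\ll a^{-p_*}$, we do not know the best rate for designs that use no forecast. We also do not treat the case of bounded $Nh^d$, or adaptation to $\beta$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

For the lower bound, a sensor network is any finite-dimensional space $V$ of real test functions. The data are $(\ip{X(t)}v)_{0\le t\le T,\,v\in V}$, and $\P_\eta^V$ denotes their law.

\begin{assO}\
\begin{enumerate}[label=(\roman*)]
\item $X_0=0$, and $\eta^0=(\kappa^0,\theta^0,c^0)$ belongs to $\Theta(M')$ for some fixed $M'<M$.
\item $V\subset H_0^1(\Lambda)$ satisfies $\dim V\lesssim N$ and $\nm{\nabla v}\lesssim\delta^{-1}\nm v$ for all $v\in V$.
\end{enumerate}
\end{assO}

Condition (ii) holds for any local measurements with disjoint supports. If $K\in H^3(\R^d)$, it continues to hold when the gradient and Laplacian measurements of \cite{ST} are added. It also covers spectral measurements, and sensors whose shapes are adapted to $\theta^0$.

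\begin{theorem}\label{thm:lower}
Grant Assumptions L(i) and O, and let $\log(2+a/\delta)\lesssim\ell/a$. The network $V$ may be random, provided it is independent of $W$ and its law does not depend on $\eta$. There is $c_1>0$ such that, for all small $a$ and all such networks,
\[
\inf_{\hat\theta}\ \sup_{x\in\J}\ \sup_{\eta\in\Theta:\ \sup_\Lambda|\theta-\theta^0|\le\sqrt a}\P_\eta\big(|\hat\theta(x)-\theta(x)|\ge c_1h^\beta\big)\ge\frac14 .
\]
The infimum runs over all estimators based on $V$ and the data.
\end{theorem}

Since $\ell/a\to\infty$, the condition on $\delta$ holds whenever $\delta\ge a\e^{-\ell/a}$. For such resolutions, $h^\beta$ is therefore the minimax rate for the sensors retained in either design of Assumption L, and no other network improves on it. The supremum over $x$ expresses that a single network has to serve all of $\J$.

Theorem \ref{thm:lower} follows from a nonasymptotic inequality which holds at every P\'eclet number.

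\begin{theorem}\label{thm:info}
Grant Assumption O. There are $h_0,c_2>0$ with the following property. Let $a\in(0,1]$, $N\ge1$ and $h\in(0,h_0]$ be arbitrary. Let $b_1,b_2,\dots$ be smooth vector fields, supported in disjoint balls of radius $h$ with centres in $\J$, such that $|b_j|+h|\nabla b_j|\le\bar b\le c_2\sqrt a$. Then, with $\eta^j=(\kappa^0,\theta^0+b_j,c^0)$,
\[
\sum_j\KL(\P^V_{\eta^j},\P^V_{\eta^0})\lesssim\frac{\bar b^2}a\bigg(\min\Big\{\Big(\frac Na\Big)^{\frac d{d+1}},N\Big(\frac ha\Big)^{\frac12}\Big\}+N\log\Big(2+\frac a{\delta\wedge h}\Big)\bigg).
\]
\end{theorem}

\begin{remark}[fluid at rest]\label{rem:rest}
For $\theta^0=0$, the proof gives the same inequality with the large bracket replaced by $N\log(2/(a\wedge\delta\wedge h))$. The gain by a power of $\Pe$ is thus caused by transport, and the lower bound on $|\theta|$ in $\Theta$ cannot be dropped.
\end{remark}

\section{Technical supplement: Auxiliary results and proofs}\label{sec:proofs}

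Assumption L is in force until Section \ref{sec:prooflower}, and $a$ is taken sufficiently small. Put $m=Nh^d$ and $\sigma=(\ell/m)^{1/2}$. Then
\begin{equation}\label{eq:relations}
a\ll\ell\ll\tau\le h\le a^{1/(2\beta+d)},\qquad N\tau\ell^{d-1}\le1,\qquad m\to\infty,\qquad\sigma=\frac\tau\ell h^\beta\le a^{1/4}.
\end{equation}
Indeed, $(a/N)^{1/(d+1)}=a\Pe^{d/(d+1)}$ and $h\ge a^{(d+1)/(2\beta+d)}\gg a$, whence $\tau/\ell=\ell/a\to\infty$. The second entry in \eqref{eq:rate} and L(i) give $m\to\infty$. The rest follows from \eqref{eq:scales} and \eqref{eq:balance}. Under (D1), $N\tau\ell^{d-1}=1$.

It suffices to prove Theorem \ref{thm:upper} along an arbitrary sequence $a\to0$, with points $x\in\J$ and true parameters $\eta_*=(\kappa_0,\theta,c)\in\Theta_a$ varying along the sequence. Let $p_0,q_0$ be the Taylor polynomials of $\theta,c$ at $x$, so that $\eta_0=(\kappa_0,p_0,q_0)\in\PP_x$. Define $\PP_x^+$ like $\PP_x$, but with $|p(x)|\ge1/(2M)$. We parametrise $\PP_x^+$ by local coordinates $z=(\dot\kappa,b,\zeta)$, where $b,\zeta$ are polynomials:
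\[
\eta(z)=\big(\kappa_0+\dot\kappa,\ p_0+(\ell/\tau)b_h,\ q_0+\tau^{-1}\zeta_h\big),\qquad b_h=b((\cdot-x)/h),\quad\zeta_h=\zeta((\cdot-x)/h).
\]
We identify $z$ with its vector of coefficients, whose maximum norm is $|z|$. The symbols $\partial^\alpha$ and $\partial_z$ denote partial derivatives in these coordinates and the derivative in direction $z$. Note that
\[
A^*_{\eta(z)}=A^*_{\eta_0}+\mathcal B_z,\qquad\mathcal B_zf=\tau^{-1}\big(\dot\kappa\ell^2\Delta f-\ell\nabla\cdot(b_hf)+\zeta_hf\big).
\]

\subsection{The resolvent}

For $n\ge0$, let $\nm f_{(n)}=\nm{(1+|\cdot-x|^2/h^2)^{n/2}f}$ and $\tn f_n=\nm f_{(n)}+\ell\nm{\nabla f}_{(n)}$. The following estimate uses the conjugation argument of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lem:res}
For $\eta\in\Theta\cup\PP_x^+$ and $\omega\in\Omega$, the inverse $G=G_\eta=(-\ii\omega-A_\eta^*)^{-1}\colon H^{-1}(\Lambda)\to H_0^1(\Lambda)$ exists. For each fixed $n$,
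\[
\tn{G(f_0+\ell\nabla\cdot f_1)}_n\lesssim\tau\big(\nm{f_0}_{(n)}+\nm{f_1}_{(n)}\big).
\]
\end{lemma}

\begin{proof}
Let $\mathfrak a(v,v')=\tau\ip{(-\ii\omega-A_\eta^*)v}{v'}$ on $H_0^1(\Lambda)$. Integration by parts and $\omega\ell\ge1$ give
\[
\Re\mathfrak a(v,v)\ge M^{-1}\ell^2\nm{\nabla v}^2-C\tau\nm v^2,\qquad-\frac\ell\tau\Im\mathfrak a(v,v)\ge\nm v^2-C\ell\nm{\nabla v}\nm v .
\]
Since $\tau\to0$, a small constant $c_0>0$ makes $\Re[(1+\ii c_0\ell/\tau)\mathfrak a(v,v)]\gtrsim\tn v_0^2$. The Lax--Milgram theorem yields the inverse.

Let $\phi=\frac n2\log(1+|\cdot-x|^2/(C_nh)^2)$ with $C_n\ge n\vee1$, so that $|\nabla\phi|\le n/(C_n\tau)$. As $\ell\le\tau$,
\[
|\mathfrak a(\e^{-\phi}v,\e^\phi v)-\mathfrak a(v,v)|\lesssim(n/C_n)\tn v_0^2 .
\]
For large $C_n$, the conjugated form is therefore still coercive. With $f=f_0+\ell\nabla\cdot f_1$ and $v=\e^\phi Gf$, we get $\tn v_0^2\lesssim\tau|\ip f{\e^\phi v}|\lesssim\tau(\nm{\e^\phi f_0}+\nm{\e^\phi f_1})\tn v_0$.
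\end{proof}

In particular, $\partial_zG=G\mathcal B_zG$, and for $|z|\le1$,
\begin{equation}\label{eq:GB}
\tn{G\mathcal B_zf}_n\lesssim\nm f_{(n+r)}+|\dot\kappa|\,\tn f_n .
\end{equation}
Taylor's theorem bounds both $(\tau/\ell)|\theta-p_0|$ and $\tau|c-q_0|$ on $\Lambda$ by $C\sigma(1+|\cdot-x|/h)^\beta$. Hence
\begin{equation}\label{eq:biasres}
\tn{G_{\eta_*}(A_{\eta_*}^*-A_{\eta_0}^*)f}_n\lesssim\sigma\nm f_{(n+\beta)} .
\end{equation}

\subsection{Properties of multiple local measurements}

For $y\in B_x$ and $j\ge0$, put
\[
\tilde K_y=(\ell/\delta)^{d/2}K_{\delta,y},\qquad v_y^{(j)}=(\tau\ell)^{-1/2}G_\eta^{j+1}\tilde K_y,\qquad v_y=v_y^{(0)},\qquad\varepsilon=\delta/\ell .
\]
The function $v_y$ describes the wake of the sensor at $y$. We approximate it by a superposition of heat kernels moving along a streamline, in the spirit of Gaussian beams \cite{Ral}.

Let $\eta=(\kappa,p,q)\in\PP_x^+$, and let $\gamma_y$ solve $\gamma_y'=p(\gamma_y)$, $\gamma_y(0)=y$. Fix $L\ge1$ and consider times $t\le2L\tau$, for which $\gamma_y'(t)=p(x)+o(1)$. Terms written $o(1)$ may depend on $L$, while constants do so only where indicated. With the heat semigroup on $\R^d$, set
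\[
\varphi_t=\varphi_{y,t}=(\e^{\kappa at\Delta}\tilde K_0)(\cdot-\gamma_y(t)),\qquad e_t=(\e^{Cat\Delta}|\tilde K_0|)(\cdot-\gamma_y(t)).
\]
The constant $C\ge2M$ in $e_t$ may increase from one occurrence to the next. Gaussian bounds for the derivatives of the heat kernel give, for all $j$ and $\alpha$,
\begin{equation}\label{eq:env}
\big(|\cdot-\gamma_y(t)|/\ell\big)^j\,|(\ell D)^\alpha\varphi_t|\lesssim L^{j/2}(t/\tau)^{-|\alpha|/2}e_t .
\end{equation}
Let $P_t$ be one of the constant-coefficient differential operators
\[
(at\Delta)^i,\ \ i\ge0,\qquad P_t^z=\frac1\tau\int_0^t\big(\dot\kappa\ell^2\Delta-\ell\,b_h(\gamma_y(t'))\cdot\nabla+\zeta_h(\gamma_y(t'))\big)\dd t',\ \ |z|\le1 .
\]
Each has the form $\sum_\alpha c_\alpha(t)(\ell D)^\alpha$ with $|c_\alpha(t)|\lesssim L^{r+1}(t/\tau)^{|\alpha|/2}$ and $|c_\alpha^{(j)}(t)|\lesssim_L\tau^{-j}$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_L(t)=\chi(t/(L\tau))$. Let $\chi_\Lambda\in C_c^\infty(\Lambda)$ equal $1$ near $\J$. Define
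\[
I[P]=I_y[P]=(\tau\ell)^{-1/2}\chi_\Lambda\int_0^\infty\chi_L(t)\e^{\ii\omega t}P_t\varphi_t\dd t .
\]
Where $\chi_\Lambda\neq1$, the function $\varphi_t$ and its derivatives are smaller than any power of $\ell$. We therefore commute $\chi_\Lambda$ with derivatives without further mention.

\begin{lemma}\label{lem:packet}
For each fixed $n$ and each $P$ as above:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(\tau\ell)^{-1/2}\nm{\int_0^{2L\tau}e_t\dd t}_{(n)}\lesssim L^{n+1/2}$, and hence $\nm{I[P]}_{(n)}\lesssim_L1$;
\item $\tn{I[P]-G\big((\tau\ell)^{-1/2}P_0\tilde K_y+I[\partial_tP]\big)}_n\lesssim L^{-1}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Multiplying $e_t$ by the weight costs a factor $CL^n$ and an increase of the constant in $e_t$. So let $n=0$. We have $|\gamma_y(t)-\gamma_y(t')|\gtrsim|t-t'|$. With $\varrho^2=(t+t')/\tau+\varepsilon^2$, this gives
\[
\ip{e_t}{e_{t'}}\lesssim\varrho^{-d}\exp\big(-|t-t'|/(C\ell\varrho)\big).
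\]
Integrating first over $t-t'$, we obtain
\[
\Big\lVert\int_0^{2L\tau}e_t\dd t\Big\rVert^2\lesssim\tau\ell\int_0^{4L}(s+\varepsilon^2)^{(1-d)/2}\dd s\lesssim L\tau\ell ,
\]
because $d\le2$ or $\varepsilon\gtrsim1$. The bound for $I[P]$ follows from \eqref{eq:env}.

(ii). Use $\partial_t\varphi_t=\kappa a\Delta\varphi_t-p(\gamma_y(t))\cdot\nabla\varphi_t$ and integrate by parts in $t$:
\begin{align*}
(-\ii\omega-A_\eta^*)\int_0^\infty\chi_L\e^{\ii\omega t}P_t\varphi_t\dd t
&=P_0\tilde K_y+\int_0^\infty\chi_L\e^{\ii\omega t}(\partial_tP_t)\varphi_t\dd t+E_1+E_2,\\
E_1&=\int_0^\infty\chi_L\e^{\ii\omega t}\Big(\nabla\cdot\big((p-p(\gamma_y(t)))P_t\varphi_t\big)-qP_t\varphi_t\Big)\dd t,\\
E_2&=\int_0^\infty\chi_L'\e^{\ii\omega t}P_t\varphi_t\dd t .
\end{align*}
By \eqref{eq:env}, $E_1=f_0+\ell\nabla\cdot f_1$ with $|f_0|+|f_1|\lesssim_L\int_0^{2L\tau}e_t\dd t$. Lemma \ref{lem:res} and (i) give $(\tau\ell)^{-1/2}\tn{GE_1}_n\lesssim_L\tau$.

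In $E_2$ we have $t\asymp L\tau$, and we integrate by parts $j$ more times. Each application of $\omega^{-1}\partial_t$ produces the transport term $-\omega^{-1}p(\gamma_y(t))\cdot\nabla$, which gains a factor $L^{-1/2}$ by \eqref{eq:env}. All other terms it produces carry a factor $O_L(\ell/\tau)$. Consequently,
\[
|E_2|\lesssim\tau^{-1}\big(L^{r-j/2}+o(1)\big)\int_0^{2L\tau}e_t\dd t .
\]
Apply Lemma \ref{lem:res} and (i), and choose $j\ge2(r+n)+3$.
\end{proof}

\begin{lemma}\label{lem:wake}
For fixed $\alpha,j,n$, uniformly in $\eta\in\PP_x^+$, $\omega\in\Omega$, $y\in B_x$ and $|z|\le1$,
\[
\nm{\partial^\alpha v_y^{(j)}}_{(n)}\lesssim\tau^j,\qquad\tn{v_y-I[1]}_n+\nm{\partial_zv_y-I[P^z]}\lesssim L^{-1}+o(1).
\]
The functions $v_y^{(j)}$ belonging to $\eta_*$ and to $\eta_0$ differ by $O(\sigma\tau^j)$ in $L^2(\Lambda)$.
\end{lemma}

\begin{proof}
The bound for $v_y-I[1]$ is Lemma \ref{lem:packet}(ii) with $P=1$. By \eqref{eq:GB}, it follows that $\partial_zv_y=G\mathcal B_zv_y$ equals $G\mathcal B_zI[1]$ up to $O(L^{-1})+o(1)$. The expression $I[\partial_tP^z]$ arises from $\mathcal B_zI[1]$ by freezing $b_h$ and $\zeta_h$ at $\gamma_y(t)$. By \eqref{eq:env}, their difference is $\tau^{-1}(f_0+\ell\nabla\cdot f_1)$ with $\nm{f_0}+\nm{f_1}\lesssim_L\ell/h\to0$. Lemmas \ref{lem:res} and \ref{lem:packet}(ii) now give the approximation of $\partial_zv_y$.

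For the first claim, take $L=1$ and write $I_i=I[(at\Delta)^i]$. Call a function \emph{regular} if it is a bounded linear combination of boundedly many $I_i$, plus a term that is bounded in every norm $\tn\cdot_n$. Regular functions are bounded in every $\nm\cdot_{(n)}$, and $v_y$ is regular. Lemma \ref{lem:packet}(ii) shows that $Ga\Delta I_i-I_{i+1}/(i+1)$ is bounded in every $\tn\cdot_n$. Together with Lemma \ref{lem:res} and \eqref{eq:GB}, this implies that $\tau^{-1}G$ and $G\mathcal B_z$ preserve regularity. Finally, $\tau^{-j}\partial^\alpha v_y^{(j)}$ is a finite sum of products of these operators applied to $v_y$.

The last claim follows from the first, from \eqref{eq:biasres} and from the identity
\begin{equation}\label{eq:resid}
G_{\eta_*}^{j+1}-G_{\eta_0}^{j+1}=\sum_{i=0}^jG_{\eta_*}^{i+1}(A^*_{\eta_*}-A^*_{\eta_0})G_{\eta_0}^{j+1-i}.\qedhere
\end{equation}
\end{proof}

Fix an integer $J\ge1+(2d+1)(2\beta+d)$ and define
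\[
f_\eta(y,y',\omega)=\sum_{0\le i,j<J}\ip{g^{(i)}}{g^{(j)}}\ip{v_y^{(j)}}{v_{y'}^{(i)}} .
\]
We will see that this is the cross-spectrum of the sensors at $y$ and $y'$, up to a negligible error. For a fixed nonzero $\psi\in C_c^\infty((1,2))$, $\psi\ge0$, the corresponding band-passed cross-correlation at lag $t$ is
\[
H_\eta(y,y',t)=\frac{2\pi\ell}T\sum_{\omega\in\Omega}\psi(\ell\omega)\e^{-\ii\omega t}f_\eta(y,y',\omega).
\]
To describe its limit, we put, for a function $Q=Q(\rho,\xi)$,
\[
\mathcal G_{\kappa,u}[Q](s,w)=(2\pi)^{1-d}\int_{\R^d}\psi(u\cdot\xi)|\hat K(\varepsilon\xi)|^2\e^{\ii\xi\cdot w}\int_0^\infty\e^{-\kappa(2\rho+s)|\xi|^2}Q(\rho,\xi)\dd\rho\dd\xi .
\]

\begin{lemma}\label{lem:limit}
For $\eta=(\kappa,p,q)\in\PP_x^+$, $y,y'\in B_x$ and $t\in[\tau,2\tau]$, set
\[
u=p(x),\quad\lambda=\tau/h,\quad\bar y=(y-x)/h,\quad s=t/\tau,\quad w=(y'-\gamma_y(t))/\ell .
\]
Then $H_\eta(y,y',t)=\mathcal G_{\kappa,u}[1](s,w)+o(1)$, uniformly in all these variables. If moreover $|w|\le1$ and $|z|\le1$, then $\partial_zH_\eta(y,y',t)=\mathcal G_{\kappa,u}[Q_z](s,w)+o(1)$ uniformly, where
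\begin{align*}
Q_z(\rho,\xi)&=-\dot\kappa(2\rho+s)|\xi|^2-\ii\xi\cdot D_b(\bar y,s)+\Big(\int_0^{s+\rho}+\int_s^{s+\rho}\Big)\zeta(\bar y+\lambda u\rho')\dd\rho',\\
D_b(\bar y,s)&=\int_0^sb(\bar y+\lambda u\rho')\dd\rho' .
\end{align*}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:wake}, up to errors $O(L^{-1})+o(1)$,
\[
f_\eta=\ip{I_y[1]}{I_{y'}[1]},\qquad\partial_zf_\eta=\ip{I_y[P^z]}{I_{y'}[1]}+\ip{I_y[1]}{I_{y'}[P^z]} .
\]
Let $\Psi(\varsigma)=\hat\psi(-\varsigma)$. Poisson summation gives $\frac{2\pi\ell}T\sum_\omega\psi(\ell\omega)\e^{\ii\omega t'}=\Psi(t'/\ell)+o(1)$, uniformly for $|t'|\le T/2$. By Lemma \ref{lem:packet}(i), and up to the same errors,
\[
H_\eta=\frac1{\tau\ell}\iint\chi_L(t_1)\chi_L(t_2)\Psi\Big(\frac{t_1-t_2-t}\ell\Big)\ip{\varphi_{y,t_1}}{\varphi_{y',t_2}}\dd t_1\dd t_2 .
\]
On the region $|t_1-t_2-t|>\tau/2$, the factor $\Psi$ is $o(1)$. By the same lemma, this region is negligible. Elsewhere $t_1+t_2\ge\tau/2$, so the inner product is bounded. Substitute $t_2=\tau\rho$ and $t_1=t_2+t+\ell\varsigma$. As $\Psi$ is integrable, it suffices to consider bounded $\varsigma$. The derivative of the flow of $p$ over times $O(L\tau)$ is the identity up to $o(1)$, so that
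\[
(\gamma_{y'}(t_2)-\gamma_y(t_1))/\ell=w-u\varsigma+o(1+|w|).
\]
By Plancherel's theorem, the inner product therefore equals
\[
(2\pi)^{-d}\int|\hat K(\varepsilon\xi)|^2\e^{-\kappa(2\rho+s+o(1))|\xi|^2}\e^{\ii\xi\cdot(w-u\varsigma+o(1+|w|))}\dd\xi .
\]
This is a Schwartz function of its spatial argument, with uniform bounds. The $o$-terms can thus be dropped, uniformly in $w\in\R^d$. Now use $\int\Psi(\varsigma)\e^{-\ii\varsigma u\cdot\xi}\dd\varsigma=2\pi\psi(u\cdot\xi)$. Since $|\xi|\gtrsim1$ on the support of this function, we may let $L\to\infty$, and the first claim follows.

For the derivative, note that $P^z_{\tau\rho}$ acts in the variable $\xi$ as multiplication by
\[
-\dot\kappa\rho|\xi|^2+\int_0^\rho(-\ii\xi\cdot b+\zeta)(\bar y+\lambda u\rho')\dd\rho'+o(1+|\xi|).
\]
For the sensor at $y'$, the point $\bar y$ is replaced by $\bar y+\lambda us$. Adding the multiplier for $y$ at $\rho+s$ and the conjugate multiplier for $y'$ at $\rho$ gives $Q_z$.
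\end{proof}

Let $V_j^\eta=V_j^\eta(\omega)\colon\mathbb C^{\mathcal K}\to L^2(\Lambda)$ have the columns $v_{x_k}^{(j)}$. The next lemma says that the wakes overlap only boundedly on average. Its proof includes an elementary special case of the noncommutative Rosenthal inequality \cite{JX}.

\begin{lemma}\label{lem:schatten}
For fixed $\alpha$, $j$, $\nu\ge1$ and $i\in\{4,8\}$, uniformly in $\eta\in\PP_x^+$ and $\omega\in\Omega$,
\[
\E\nm{\partial^\alpha V_j^\eta}_i^\nu\lesssim m^{\nu/i},\qquad\E\nm{V_j^{\eta_*}-V_j^{\eta_0}}_i^\nu\lesssim\sigma^\nu m^{\nu/i}.
\]
\end{lemma}

\begin{proof}
Restoring discarded sensors only increases the norms. By treating odd and even indices separately, we may assume that the $x_k$ are i.i.d.\ with a bounded density. (Under (D2), use that $\Gamma_t$ has Jacobian $1+o(1)$ for $t\le2\tau$.) The columns, divided by $\sigma$ in the second case, are
\[
u_k=(\tau\ell)^{-1/2}\,\mathcal T\tilde K_{x_k}\mathbf 1(x_k\in B_x)
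\]
for a deterministic operator $\mathcal T$. Lemma \ref{lem:wake} gives $\nm{u_k}\lesssim1$. By Lemma \ref{lem:res}, \eqref{eq:GB}, \eqref{eq:biasres} and \eqref{eq:resid}, $\nm{\mathcal Tf}\lesssim\tau\nm f$ for $f$ supported within distance $h$ of $B_x$. Young's inequality gives $\int|\ip f{\tilde K_y}|^2\dd y\lesssim\ell^d\nm f^2$. Hence
\[
\nm{N\,\E[u_1\otimes u_1]}_{\op}\lesssim N\tau\ell^{d-1}\le1 .
\]

Rescale so that $\nm{u_k}\le1$. Put $S=\sum_ku_k\otimes u_k$ and $S'=S-u_1\otimes u_1$. For $n\ge2$, expanding $\ip{S^{n-1}u_1}{u_1}$ gives $2^{n-1}$ products of factors $\ip{S'^{\,l}u_1}{u_1}$, with exponents $l$ summing to at most $n-1$. By Jensen's inequality for the spectral measure of $S'$, each product is at most $\nm{u_1}^2+\ip{S'^{\,n-1}u_1}{u_1}$. Since $u_1$ is independent of $S'$, and $0\le S'\le S$,
\[
\E\tr S^n=N\,\E\ip{S^{n-1}u_1}{u_1}\lesssim m+\E\tr S^{n-1}.
\]
By induction, $\E\tr S^n\lesssim m$ for each $n\ge1$. The rank of $S$ is at most a binomial variable $n_x$ with mean $O(m)$. H\"older's inequality gives $(\tr S^n)^\nu\le n_x^{\nu-1/2}(\tr S^{2n\nu})^{1/2}$ for integers $\nu\ge1$. By the Cauchy--Schwarz inequality, $\E(\tr S^n)^\nu\lesssim m^\nu$. Take $n=i/2$.
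\end{proof}

\subsection{Proof of the upper bound}

For families $F=(F(\omega))_{\omega\in\Omega}$ of Hermitian matrices, put $\nm F_*^2=\sigma^2\sum_\omega\nm{F(\omega)}_2^2$, with inner product $\ip\cdot\cdot_*$. Note that $\sigma^2m\,\#\Omega\asymp1$.

\subsubsection{The stochastic part and the bias}

For a taper $g$, write $Z_g(f)=\int g\e^{-\ii\omega t}\ip{X(t)}f\dd t$. Integration by parts in \eqref{eq:weak} gives
\[
Z_g(f)=\int_0^Tg(t)\e^{-\ii\omega t}\ip{\dd W(t)}{Gf}+Z_{g'}(Gf).
\]
We iterate this identity $J$ times, starting from $f=(\tau\ell)^{-1/2}\tilde K_{x_k}$. Put $\mathcal W_j(\omega)=\int g^{(j)}\e^{-\ii\omega t}\dd W(t)$ and
\[
\tilde Z(\omega)=\sum_{j<J}(V_j^{\eta_*})^*\,\mathcal W_j(\omega),\qquad F_\eta(\omega)=\sum_{i,j<J}\ip{g^{(i)}}{g^{(j)}}(V_i^\eta)^*V_j^\eta .
\]
Then $(F_\eta)_{lk}=f_\eta(x_k,x_l,\cdot)$, and $F_{\eta_*}$ is the expectation of $\tilde Z\tilde Z^*$ given the design. By L(iv), $\E|\ip{X(t)}f|^2\lesssim\nm f^2$. Lemma \ref{lem:wake} thus gives $\E|\tilde Z_k|^2\lesssim1$ and $\E|Z_k-\tilde Z_k|^2\lesssim\tau^{2J-2}$, given the design. The same argument under $\eta\in\PP_x$ shows that the entries of $\Sigma_\eta-F_\eta$ are uniformly $O(\tau^{J-1})$. Since $N\le a^{-d}$ and $\ell\ge a$, the choice of $J$ and \eqref{eq:relations} yield
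\begin{equation}\label{eq:trunc}
\E\sup_{\eta\in\PP_x}\Big|\nm{\Sigma_\eta}_*^2-2\ip{ZZ^*}{\Sigma_\eta}_*-\nm{F_\eta}_*^2+2\ip{\tilde Z\tilde Z^*}{F_\eta}_*\Big|\lesssim\sigma^2\ell^{-1}N^2\tau^{J-1}\le\sigma^2 .
\end{equation}
Define the stochastic term $\mathcal M(\eta)=\ip{\tilde Z\tilde Z^*-F_{\eta_*}}{F_\eta}_*$ and the set $\mathcal U=\{\eta(z)\in\PP_x^+:|z|\le1\}$. As $\ell/\tau\to0$, the constraint $|p(x)|\ge1/(2M)$ is inactive on $\mathcal U$. Hence $\mathcal U$ is a box in the coordinates $z$.

\begin{proposition}\label{prop:noise}
We have $\nm{F_{\eta_*}-F_{\eta_0}}_*=O_\P(\sigma)$ and $\sup_{\PP_x}|\mathcal M|=o_\P(1)$. For each fixed $\alpha$,
\[
\sup_{\mathcal U}|\partial^\alpha\mathcal M|=O_\P(\sigma),\qquad\sup_{\eta\in\mathcal U}\nm{\partial^\alpha F_\eta}_*=O_\P(1).
\]
\end{proposition}

\begin{proof}
The inequality $\nm{V^*V'}_2\le\nm V_4\nm{V'}_4$ and Lemma \ref{lem:schatten} give $\E\nm{F_{\eta_*}-F_{\eta_0}}_*^2\lesssim\sigma^2$ and $\E\nm{\partial^\alpha F_\eta}_*^2\lesssim1$.

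Given the design, $\partial^\alpha\mathcal M(\eta)$ is the centred version of the Gaussian quadratic form
\[
\sigma^2\sum_{i,j<J}\sum_{\omega\in\Omega}\ip{V_i^{\eta_*}(\partial^\alpha F_\eta)(V_j^{\eta_*})^*\,\mathcal W_j(\omega)}{\mathcal W_i(\omega)} .
\]
By Bessel's inequality, the maps $f\mapsto(\int g^{(j)}\e^{-\ii\omega t}f(t)\dd t)_{\omega\in\Omega}$ are uniformly bounded from $L^2(0,T;L^2(\Lambda))$ to $\ell^2(\Omega;L^2(\Lambda))$. The conditional variance is therefore at most a constant times
\[
\sigma^4\sum_{i,j<J}\sum_{\omega\in\Omega}\nm{V_i^{\eta_*}}_8^2\,\nm{\partial^\alpha F_\eta}_4^2\,\nm{V_j^{\eta_*}}_8^2 .
\]
Since $\nm{V^*V'}_4\le\nm V_8\nm{V'}_8$, Lemma \ref{lem:schatten} shows that this is $O(\sigma^4m/\ell)=O(\sigma^2)$ in every $L^\nu(\P)$. All moments of a Gaussian quadratic form are comparable \cite[Theorem 5.10]{Jan}. Thus $\E|\partial^\alpha\mathcal M(\eta)|^\nu\lesssim\sigma^\nu$ for each $\nu$, uniformly on $\PP_x^+$.

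On a box with sides of length at most $2$, the fundamental theorem of calculus bounds the supremum of a function by a constant times the sum of the averages of its mixed derivatives $|\partial^\alpha\cdot|$, $\alpha_i\in\{0,1\}$. This proves both claims on $\mathcal U$. Finally, $\PP_x$ is covered by $O(a^{-C})$ such boxes contained in $\PP_x^+$. Hence $\E\sup_{\PP_x}|\mathcal M|^\nu\lesssim a^{-C}\sigma^\nu$, which tends to zero for $\nu>4C$.
\end{proof}

\subsubsection{Identifiability}

\begin{proposition}\label{prop:ident}
For every $z_0>0$, the reciprocals of
\[
\inf_{\eta(z)\in\PP_x,\ |z|\ge z_0}\nm{F_{\eta(z)}-F_{\eta_0}}_*\qquad\text{and}\qquad\inf_{|z|=1}\nm{\partial_zF_{\eta_0}}_*
\]
are $O_\P(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: many pairs share a wake.} Let $\gamma^0$ be the flow of $p_0$, and let $\mathcal E=B(0,1)\times(1,2)\times B(0,1)$. For Borel sets $O\subset\mathcal E$, define
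\[
\mu(O)=\frac1m\sum_{k\ne l\in\mathcal K}\phi_O(x_k,x_l),\qquad\phi_O(y,y')=\frac1\ell\int_\tau^{2\tau}\mathbf 1_O\Big(\frac{y-x}h,\frac t\tau,\frac{y'-\gamma_y^0(t)}\ell\Big)\dd t .
\]
We claim that $\mu(O)\gtrsim|O|$ with probability tending to one, for each fixed ball $O$. We have $0\le\phi_O\lesssim1$ and $\iint\phi_O=h^d\tau\ell^{d-1}|O|$. The integral of $\phi_O$ over either single variable is $O(\tau\ell^{d-1})$. If $\phi_O(y,y')>0$, then $y,y'\in B_x$ and $|y-y'|\gtrsim\tau\gg\delta$. Such a pair can only be discarded because of a third location. This has conditional probability $O(N\delta^d)=O(\ell/\tau)$, so discarding changes the sums considered next by $o_\P(1)$.

Under (D1), $N\tau\ell^{d-1}=1$. The sum of $\phi_O$ over all pairs then has mean of order $m|O|$ and variance $O(N^2h^dN^{-1}+N^3h^dN^{-2})=O(m)$.

Under (D2), we keep only the independent pairs $(x_{2i-1},x_{2i})$. For $y\in B(x,h)$ and $t\le2\tau$, Gronwall's lemma gives $|\Gamma_t(y)-\gamma_y^0(t)|\lesssim\tau(\sqrt a+h^\beta)=o(\ell)$. The conditional density of $x_{2i}$ is therefore $\gtrsim(\tau\ell^{d-1})^{-1}$ wherever $\phi_O(x_{2i-1},\cdot)>0$. So the sum has mean $\gtrsim m|O|$, and both its mean and its variance are $O(m)$. In either case, the claim follows from Chebyshev's inequality and $m\to\infty$.

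\emph{Step 2: reduction to a limit problem.} Regard $H_\eta$ as a function of $(\bar y,s,w)\in\mathcal E$ through the coordinates in $\phi_O$. Parseval's identity on $[0,T]$ gives
\begin{equation}\label{eq:parseval}
\int|H_\eta-H_{\eta_0}|^2\dd\mu\lesssim\nm{F_\eta-F_{\eta_0}}_*^2,\qquad\int|\partial_zH_{\eta_0}|^2\dd\mu\lesssim\nm{\partial_zF_{\eta_0}}_*^2 .
\end{equation}
Realise all designs on one probability space. It suffices to find, within any subsequence, a further subsequence along which both infima almost surely have a positive lower limit. Choose it so that $\kappa_0$, $u=\theta(x)$, $\varepsilon$ and $\lambda$ converge, and so that almost surely $\liminf\mu(O)>0$ for all rational balls $O\subset\mathcal E$. We keep the same letters for the limits and fix such an outcome.

By \eqref{eq:parseval}, it remains to show the following. Any sequence of admissible $z$ has a subsequence along which the relevant integrand stays bounded away from zero on some ball. We will use one observation repeatedly. By L(ii), $\hat K(\varepsilon\,\cdot)$ is a nonzero entire function, and $\mathcal G_{\kappa,u}[Q]$ is analytic in $w$. So if $\mathcal G_{\kappa,u}[Q](s,\cdot)$ vanishes on a ball, then its inner $\rho$-integral vanishes on an open set of $\xi$. The same applies to differences of such expressions.

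\emph{Step 3: the first infimum.} Let $\eta(z)=(\kappa,p,q)\in\PP_x$ with $|z|\ge z_0$. We may assume that $\kappa$ converges. Also $\zeta\to0$, because $q$ has bounded coefficients and $\tau\to0$. The difference $\gamma_y-\gamma_y^0$ has derivative $(p-p_0)(\gamma_y^0)+O(|\gamma_y-\gamma_y^0|)$. Gronwall's lemma gives
\[
(\gamma_y(s\tau)-\gamma^0_y(s\tau))/\ell=D_b(\bar y,s)+o(|b|).
\]
Differentiation in $s$ shows that $D_b$ vanishes on $B(0,1)\times(1,2)$ only if $b=0$.

Suppose first that $b$ converges. Then $p(x)\to u$, and by Lemma \ref{lem:limit}, $H_{\eta(z)}-H_{\eta_0}$ converges uniformly on $\mathcal E$ to the continuous function
\[
\mathcal G_{\kappa,u}[1](s,w-D_b(\bar y,s))-\mathcal G_{\kappa_0,u}[1](s,w).
\]
If this function vanished on $\mathcal E$, then $\kappa^{-1}\e^{-\kappa s|\xi|^2-\ii\xi\cdot D_b}=\kappa_0^{-1}\e^{-\kappa_0s|\xi|^2}$ on an open set of $\xi$, for all $\bar y,s$. This forces $\kappa=\kappa_0$ and $b=0$, contradicting $|z|\ge z_0$.

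Otherwise, we may assume that $|b|\to\infty$ and $b/|b|\to b_\infty$. Choose a closed ball in $\mathcal E$ on which neither $D_{b_\infty}$ nor $\mathcal G_{\kappa_0,u}[1]$ vanishes. On this ball, $|y'-\gamma_y(t)|/\ell\to\infty$ uniformly. The Riemann--Lebesgue lemma holds uniformly over our compact range of parameters, so Lemma \ref{lem:limit} gives $H_{\eta(z)}\to0$ there. Meanwhile, $H_{\eta_0}$ stays bounded away from zero.

\emph{Step 4: the second infimum.} We may assume that $z$ converges, with $|z|=1$. Then $\partial_zH_{\eta_0}\to\mathcal G_{\kappa_0,u}[Q_z]$ uniformly on $\mathcal E$. Suppose that the limit vanishes. By analyticity in $\xi$,
\[
\int_0^\infty\e^{-2\kappa_0\rho|\xi|^2}Q_z(\rho,\xi)\dd\rho=0
\]
for all $\bar y,s$ and all $\xi\neq0$; indeed, the left-hand side is a rational function of $\xi$. The imaginary part gives $D_b=0$, so $b=0$. Differentiate the real part in $s$, multiply by $2\kappa_0|\xi|^2$, and let $|\xi|\to\infty$. This gives $-\dot\kappa|\xi|^2+\zeta(\bar y+\lambda us)\to0$. Hence $\dot\kappa=0$ and $\zeta=0$, contradicting $|z|=1$.
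\end{proof}

\subsubsection{Proof of the upper bound statement}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\hat\eta=\eta(\hat z)$. Comparing the contrast at $\hat\eta$ and at $\eta_0$, and using \eqref{eq:trunc}, we get
\[
\nm{F_{\hat\eta}-F_{\eta_0}}_*^2\le2\big(\mathcal M(\hat\eta)-\mathcal M(\eta_0)\big)+2\ip{F_{\eta_*}-F_{\eta_0}}{F_{\hat\eta}-F_{\eta_0}}_*+O_\P(\sigma^2).
\]
By the bias bound in Proposition \ref{prop:noise},
\begin{equation}\label{eq:basic}
\nm{F_{\hat\eta}-F_{\eta_0}}_*^2\le4|\mathcal M(\hat\eta)-\mathcal M(\eta_0)|+O_\P(\sigma^2).
\end{equation}
The right-hand side is $o_\P(1)$, so Proposition \ref{prop:ident} gives $\hat z=o_\P(1)$. With probability tending to one, $\hat\eta$ thus lies in the convex set $\mathcal U$. There, Taylor's formula and Proposition \ref{prop:noise} give
\[
|\mathcal M(\hat\eta)-\mathcal M(\eta_0)|=O_\P(\sigma)|\hat z|,\qquad\nm{F_{\hat\eta}-F_{\eta_0}-\partial_{\hat z}F_{\eta_0}}_*=O_\P(1)|\hat z|^2 .
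\]
By the second part of Proposition \ref{prop:ident}, $|\hat z|=O_\P(1)\nm{F_{\hat\eta}-F_{\eta_0}}_*$. Now \eqref{eq:basic} reads $|\hat z|^2=O_\P(\sigma)|\hat z|+O_\P(\sigma^2)$, whence $\hat z=O_\P(\sigma)$. Finally, by \eqref{eq:relations},
\[
|\hat\theta(x)-\theta(x)|\lesssim(\ell/\tau)|\hat z|=O_\P(h^\beta).\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}\label{sec:prooflower}

We now work under Assumption O. Let $\mathbb H=L^2(0,T;L^2(\Lambda))$, with elements extended by zero to $t\in\R$. For $s\ge0$, the left shift on $\mathbb H$ is $(\mathcal S_sf)(t)=f(t+s)$, $t\in(0,T)$. A causal convolution operator $Q$ on $L^2(\R;L^2(\Lambda))$ has an operator-valued symbol $Q(\omega)$. We use the same letter for its restriction to $(0,T)$, and restriction respects products by causality.

On the whole line, the next lemma would correspond to the fact that the fibres of a shift-invariant space with $N$ generators have dimension at most $N$, cf.\ \cite{BDR}. On a finite interval, we use the nilpotence of the shifts instead.

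\begin{lemma}\label{lem:count}
Let $\mathcal T\colon L^2(0,T;V)\to\mathbb H$ be bounded and commute with all left shifts. Let $\Pi$ be the orthogonal projection onto the closure of its range, and let $(f_i)$ be an orthonormal basis of this closure. Then $\sum_i\nm{\hat f_i(\omega)}^2\le T\dim V$ for every $\omega\in\R$. Consequently, for bounded causal convolution operators $Q_j$,
\[
\sum_j\nm{Q_j^*\Pi}_2^2\le\frac{T\dim V}{2\pi}\int_\R\Big\lVert\sum_jQ_j(\omega)Q_j(\omega)^*\Big\rVert_{\op}\dd\omega .
\]
\end{lemma}

\begin{proof}
Let $n$ be a power of two and $s=T/n$. Let $U_n$ be the image under $\mathcal T$ of the step functions on the grid $s\mathbb Z$. Then $\dim U_n\le n\dim V$, and $U_n$ is invariant under the nilpotent operator $\mathcal S_s$. So $\mathcal S_s^j$ has trace zero on $U_n$ for every $j\ge1$. The compression to $U_n$ of
\[
\mathcal D=I+\sum_{j=1}^{n-1}\big(\e^{-\ii\omega js}\mathcal S_s^j+\e^{\ii\omega js}(\mathcal S_s^j)^*\big)
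\]
therefore has trace $\dim U_n$. On the other hand, the Cauchy--Schwarz inequality gives
\[
\ip{\mathcal Df}f_{\mathbb H}=\int_0^s\Big\lVert\sum_{j=0}^{n-1}\e^{-\ii\omega(t+js)}f(t+js)\Big\rVert^2\dd t\ge\frac1s\nm{\hat f(\omega)}^2 .
\]
The squared Hilbert--Schmidt norm of $f\mapsto\hat f(\omega)$ on $U_n$ is thus at most $s\dim U_n\le T\dim V$. The spaces $U_n$ increase, and their union is dense in the range of $\Pi$. This proves the first claim. The second follows from $\nm{Q_j^*f_i}_{\mathbb H}^2\le(2\pi)^{-1}\int\nm{Q_j(\omega)^*\hat f_i(\omega)}^2\dd\omega$.
\end{proof}

Put $A=A_{\eta^0}-C_0$, with a constant $C_0$ so large that $-\Re\ip{Au}u\ge\kappa^0a\nm{\nabla u}^2+\nm u^2$. Let $(Rf)(t)=\int_0^t\e^{(t-s)A}f(s)\dd s$. This is a causal convolution operator with symbol $R(\omega)=(\ii\omega-A)^{-1}$, and $R^*$ commutes with left shifts. Let $U$ be the closure of $R^*L^2(0,T;V)$, and let $\Pi$ be the orthogonal projection onto $U$. Finally, let $P_\rho$ project onto the Dirichlet eigenfunctions of $-\Delta$ with eigenvalue at most $\rho^2$. By Weyl's law, its rank is $O(\rho^d)$.

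\begin{lemma}\label{lem:energy}
For $\omega\ne0$, $\rho>0$, $y\in\J$ and $h\le h_0$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\nm{\nabla R(\omega)}_{\op}^2\lesssim\min\{a^{-1},(a\omega)^{-2}+(a|\omega|)^{-1}\}$ and $\nm{R(\omega)}_{\op}\lesssim|\omega|^{-1}+(a\omega^2)^{-1}$;
\item $\nm{\nabla R(\omega)(I-P_\rho)}_{\op}\lesssim(a\rho)^{-1}$;
\item $\nm{\mathbf 1_{B(y,h)}\nabla R(\omega)}_{\op}^2\lesssim1+h/a$;
\item every $u\in U$ belongs to $L^2(0,T;H_0^1(\Lambda))$, with $\nm{\nabla u}_{\mathbb H}\lesssim(a^{-1}+\delta^{-1})\nm u_{\mathbb H}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i), (ii). Let $u=R(\omega)f$. The real and imaginary parts of $\ip{(\ii\omega-A)u}u=\ip fu$ give
\[
\kappa^0a\nm{\nabla u}^2+\nm u^2\le|\ip fu|,\qquad|\omega|\nm u\le\sup|\theta^0|\,\nm{\nabla u}+\nm f .
\]
Hence $\nm u\le\nm f$ and $a\nm{\nabla u}^2\lesssim\nm f^2$. Also $a|\omega|\nm{\nabla u}^2\lesssim\nm f(\nm{\nabla u}+\nm f)$, and (i) follows. If $P_\rho f=0$, then $|\ip fu|\le\nm f\nm{\nabla u}/\rho$, which gives (ii).

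(iii). This is a local smoothing estimate, proved by Kato's multiplier method \cite{Kato}. Put $\tilde f=f+(c^0-C_0)u$, so that $\nm{\tilde f}\lesssim\nm f$. Test the equation for $u$ with $\nabla\cdot(\phi\nabla u)$, where $\phi\in C_c^\infty(\Lambda)$ is real and $|\phi|\le2$, and take real parts. The term with $\omega$ drops out, and integration by parts yields
\begin{equation}\label{eq:kato}
\frac12\int(\theta^0\cdot\nabla\phi)|\nabla u|^2+\Re\ip{\kappa^0a\Delta u+\tilde f}{\phi\Delta u+\nabla\phi\cdot\nabla u}=O(\nm{\nabla u}^2)=O(\nm f^2/a).
\end{equation}
Let $\mathbf e=\theta^0(y)/|\theta^0(y)|$. For small fixed $h_0$, there is a cut-off $\chi\in C_c^\infty(\Lambda;[0,1])$ with $|\nabla\chi|\lesssim1$, equal to $1$ on $B(y,h_0)$, such that $\theta^0\cdot\mathbf e\ge1/(2M)$ on its support. The choice $\phi=\chi^2$ in \eqref{eq:kato} gives $a\nm{\chi\Delta u}\lesssim\nm f$. Next take $\phi=\chi^2\arctan(\mathbf e\cdot(\cdot-y)/h)$, and put
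\[
Y=\int\frac{\chi^2|\nabla u|^2}{1+(\mathbf e\cdot(\cdot-y)/h)^2}.
\]
Then \eqref{eq:kato} gives $Y/h\lesssim\nm f^2/a+\nm fY^{1/2}/h$. Thus $Y\lesssim(1+h/a)\nm f^2$, which implies (iii).

(iv). By density, let $u=R^*f$ with $f\in L^2(0,T;V)$. Then $-\partial_tu=A^*u+f$ and $u(T)=0$. Let $P_V$ be the $L^2$-projection onto $V$. Testing with $u-P_Vu$ eliminates $f$, and O(ii) gives
\begin{align*}
0\le\tfrac12\nm{(I-P_V)u(0)}^2&=\Re\ip{A^*u}u_{\mathbb H}-\Re\ip{A^*u}{P_Vu}_{\mathbb H}\\
&\le-\kappa^0a\nm{\nabla u}_{\mathbb H}^2+C(1+a/\delta)\nm{\nabla u}_{\mathbb H}\nm u_{\mathbb H}+C\nm u_{\mathbb H}^2 .
\end{align*}
Solving this quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Write $B_j=b_j\cdot\nabla$. We first show that
\begin{equation}\label{eq:KL}
\KL(\P^V_{\eta^j},\P^V_{\eta^0})\lesssim\nm{(B_jR)^*\Pi}_2^2 .
\end{equation}
The solution operator of $\partial_t-A_{\eta^0}$ on $\mathbb H$ is $R_0=\e^{C_0t}R\e^{-C_0t}$. By Lemma \ref{lem:energy}(i), $\nm{B_jR_0}_{\op}\le1/4$ if $c_2$ is small. The solution operator under $\eta^j$ is then $R_0(I+E)$, where $I+E=(I-B_jR_0)^{-1}$. Let $\Pi_0$ project onto the closure $U_0$ of $R_0^*L^2(0,T;V)$. Choose real $f_i\in L^2(0,T;V)$ such that the $R_0^*f_i$ form an orthonormal basis of $U_0$.

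The data are equivalent to the sequence $(\int_0^T\ip{X(t)}{f_i(t)}\dd t)_i$. It is standard Gaussian under $\eta^0$. Under $\eta^j$, its covariance is the compression to $U_0$ of $(I+E)(I+E)^*$, whose spectrum lies in $[1/2,2]$. The Gaussian formula for the Kullback--Leibler divergence, together with $s-1-\log s\lesssim(s-1)^2$ on $[1/2,2]$, gives
\[
\KL(\P^V_{\eta^j},\P^V_{\eta^0})\lesssim\nm{\Pi_0(E+E^*+EE^*)\Pi_0}_2^2\lesssim\nm{E^*\Pi_0}_2^2\lesssim\nm{(B_jR_0)^*\Pi_0}_2^2 .
\]
Since $(B_jR_0)^*=\e^{-C_0t}(B_jR)^*\e^{C_0t}$ and $\e^{C_0t}U_0=U$, this proves \eqref{eq:KL}.

Put $\rho_0=a^{-1}+\delta^{-1}+h^{-1}$ and $\omega_0=a\rho_0^2\ge1/a$. Let $\Phi$ be the causal low-pass filter with symbol
\[
\Phi(\omega)=1-\Big(\frac{\ii\omega}{\omega_0+\ii\omega}\Big)^2,\qquad|\Phi(\omega)|\le2\min\{1,\omega_0/|\omega|\}.
\]
For $\rho>0$, decompose
\[
B_jR=B_jRP_\rho\Phi+B_jR(I-P_\rho)\Phi+B_jR(I-\Phi)=:Q_j^{(1)}+Q_j^{(2)}+Q_j^{(3)},
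\]
and write $T_i=\sum_j\nm{(Q_j^{(i)})^*\Pi}_2^2$.

\emph{Large spatial scales.} The energy inequality gives $\int_0^\infty\nm{\nabla\e^{tA}f}^2\dd t\lesssim\nm f^2/a$. As the $b_j$ have disjoint supports,
\[
T_1\lesssim\bar b^2\nm{\nabla RP_\rho}_2^2\lesssim\bar b^2\rho^d/a .
\]

\emph{Small spatial scales.} The operators $Q_j^{(2)}(\omega)$ have mutually orthogonal ranges. So the norm in Lemma \ref{lem:count} equals $\max_j\nm{Q_j^{(2)}(\omega)}_{\op}^2$. Put $Y=\min\{(a\rho)^{-1},(1+h/a)^{1/2}\}$. By Lemma \ref{lem:energy}(i)--(iii),
\[
T_2\lesssim\bar b^2N\int_\R\min\Big\{Y^2,\frac1{(a\omega)^2}+\frac1{a|\omega|}\Big\}|\Phi(\omega)|^2\dd\omega\lesssim\frac{\bar b^2N}a\big(Y+1+\log(a\omega_0)\big).
\]
In the last step we split the integral at $|\omega|=1/a$.

\emph{Very high temporal frequencies.} Let $B=\sum_j\pm B_j$ with independent uniform signs. Then $T_3$ is the expectation of $\nm{(R(I-\Phi))^*B^*\Pi}_2^2$. By Lemma \ref{lem:energy}(iv), $\nm{B^*\Pi}_{\op}\lesssim\bar b\rho_0$. The operator $B^*R^*$ on $L^2(0,T;V)$ is therefore bounded, and it commutes with left shifts. The closure of its range contains the range of $B^*\Pi$. Applying Lemma \ref{lem:count} to this operator, and then Lemma \ref{lem:energy}(i), we find
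\[
T_3\lesssim\bar b^2\rho_0^2N\int_\R\nm{R(\omega)}_{\op}^2|1-\Phi(\omega)|^2\dd\omega\lesssim\bar b^2\rho_0^2N\int_\R\frac{\dd\omega}{(\omega_0+|\omega|)^2}\lesssim\frac{\bar b^2N}a .
\]

Altogether,
\[
\sum_j\KL(\P^V_{\eta^j},\P^V_{\eta^0})\lesssim\frac{\bar b^2}a\Big(\rho^d+NY+N\log\Big(2+\frac a{\delta\wedge h}\Big)\Big).
\]
The choice $\rho=(N/a)^{1/(d+1)}$ gives the first entry of the asserted minimum, and $\rho=1$ gives the second.
\end{proof}

For Remark \ref{rem:rest}, note that the lower bound on $|\theta^0|$ was only used in Lemma \ref{lem:energy}(iii). If $\theta^0=0$, the term $(a\omega)^{-2}$ is absent from Lemma \ref{lem:energy}(i). With $\rho=N^{1/d}$ and $Y=(a\rho)^{-1}$, the same computation gives $T_1+T_2+T_3\lesssim\bar b^2Na^{-1}\log(2+\rho_0)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h$ be as in \eqref{eq:rate}. Choose $n\asymp h^{-d}$ disjoint balls $B(y_j,h)\subset\J$ and a field $\phi\in C_c^\infty(B(0,1);\R^d)$ with $|\phi(0)|=1$. Put $b_j=2c_1h^\beta\phi((\cdot-y_j)/h)$. Since $M'<M$, we have $\eta^j\in\Theta$ for small $c_1$. By \eqref{eq:balance}, $h^{2\beta}/a=a/(\ell m)\to0$. Hence eventually $|b_j|\le\sqrt a$, and Theorem \ref{thm:info} applies with $\bar b\lesssim c_1h^\beta$.

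The minimum in that theorem equals $N\ell/a$. It dominates the logarithmic term, by the assumption on $\delta$ and because $h\ge a$. Using \eqref{eq:balance} again and averaging over $V$, we obtain
\[
\frac1n\sum_{j=1}^n\E\,\KL(\P^V_{\eta^j},\P^V_{\eta^0})\lesssim c_1^2\,\frac{h^{2\beta+d}N\ell}{a^2}=c_1^2 .
\]
For small $c_1$, there is thus a deterministic $j$ for which the joint laws of network and data under $\eta^j$ and $\eta^0$ have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two velocities differ by $2c_1h^\beta$ at $y_j$. The two-point bound \cite[Section 2.2 and Theorem 2.2]{Tsy} shows that, under one of the two parameters, any estimator errs by at least $c_1h^\beta$ at $y_j$ with probability at least $1/4$.
\end{proof}

\end{document}
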